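\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Near-tightness of Gabor frames with a random window\\ and an arbitrary frame set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
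We study the frame bounds of Gabor systems $(g,\Lambda)$ in $\C^M$ with a Steinhaus or Gaussian window $g$. Salanevich and Strachan showed that a Steinhaus window and a \emph{random} set $\Lambda$ of about $M^{1+1/m}\log M$ time-frequency shifts give a nearly tight frame. We prove that the randomness of $\Lambda$ is not needed: for \emph{every} $\Lambda\subset\Z_M\times\Z_M$ with $|\Lambda|\ge C\delta^{-2}M\log M$, both frame bounds are within a factor $1\pm\delta$ of $|\Lambda|/M$ with high probability. This is optimal up to the constant $C$. Furthermore, if $|\Lambda|/M\to r$ and the additive energy of $\Lambda$ is $o(M^3/\log^4M)$, then the frame bounds converge to $(\sqrt r\pm1)^2$, as they do for frames with independent entries. The energy condition has the optimal order. It holds for explicit sets and for random sets, which confirms a conjecture of Salanevich and Strachan.
\end{abstract}

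\section{Introduction}

Redundant linear measurements protect a signal against noise and against loss of data. In finite dimensions such measurements are modelled by a \emph{frame}, that is, a spanning family $\Phi=\{\varphi_j\}_{j=1}^N\subset\C^M$. Its \emph{frame bounds} are
\[
A_\Phi=\min_{\|x\|_2=1}\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2,\qquad
B_\Phi=\max_{\|x\|_2=1}\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2 .
\]
Least squares reconstruction amplifies the relative error of the measurements by at most $\Cond(\Phi^*)=\sqrt{B_\Phi/A_\Phi}$. One would therefore like to have $B_\Phi/A_\Phi$ close to $1$ with $N$ as small as possible.

This paper is about \emph{Gabor systems} $(g,\Lambda)=\{\pi(\lambda)g\}_{\lambda\in\Lambda}$, which consist of the time-frequency shifts of one window $g\in\C^M$ along a frame set $\Lambda\subset\Z_M\times\Z_M$. A random window supplies only $M$ independent random variables for the $M|\Lambda|$ entries of the frame. One can add randomness by drawing $\Lambda$ at random too. However, $\Lambda$ is often not ours to choose: it may be fixed by the measuring device, or it may be what remains after erasures. We determine, up to an absolute constant, how large an arbitrary frame set must be for a random window to give a nearly tight frame. We also give a deterministic condition under which $O(M)$ shifts are enough.

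\subsection{Related work}

Suppose that the entries of $\Phi$ are independent centered Gaussians of variance $1/M$, and that $N/M\to r\ge 1$. By the Bai--Yin theorem \cite{BY}, $A_\Phi\to(\sqrt r-1)^2$ and $B_\Phi\to(\sqrt r+1)^2$. This is the benchmark for structured frames.

For Gabor systems, Malikiosis \cite{Mal} proved that any $M$ time-frequency shifts of a generic window form a basis. Pfander and Rauhut \cite{PR} treated small frame sets quantitatively: for a Steinhaus window and any $\Lambda$ with $|\Lambda|\le c\delta^2M/\log M$, the Gram matrix of $(g,\Lambda)$ is within $\delta$ of the identity with high probability. Overcomplete systems were studied by Salanevich \cite{Sal} and by Salanevich and Strachan \cite{SS}, whose main result on frame bounds reads as follows.

\begin{theorem}[\cite{SS}]\label{th:SS}
Let $g$ be a Steinhaus window, let $m$ be even, and let $\Lambda$ contain each point of $\Z_M\times\Z_M$ independently with probability $CM^{1/m-1}\log M$, where $C$ is large enough. Then
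\begin{equation}\label{eq:tight}
(1-\delta)\frac{|\Lambda|}{M}\le A_{(g,\Lambda)}\le B_{(g,\Lambda)}\le(1+\delta)\frac{|\Lambda|}{M}
\end{equation}
with probability at least $1-\varepsilon$, where $\varepsilon$ depends on $m$, $\delta$ and $C$.
\end{theorem}

On the basis of numerical experiments, they conjectured that a random set of size $O(M)$ suffices. For a fixed $\Lambda$, their estimate in terms of the cardinality alone gives $B_{(g,\Lambda)}=O(|\Lambda|/M)$ only when $|\Lambda|$ is of order $M^2$.

When $\Lambda$ is random, Rudelson's sampling theorem \cite{Rud,Ver} already gives \eqref{eq:tight} with $O(\delta^{-2}M\log M)$ shifts, but it says nothing about a given set. For a given set, the frame operator is a matrix chaos of order two. The iterated noncommutative Khintchine inequality \cite[Theorem~2.4]{BLNH} bounds its fluctuation by $\log M$ times a parameter that is in general at least of order $\sqrt{|\Lambda|/M}$, so it cannot reach below $|\Lambda|\asymp M\log^2M$. The sharp inequalities of \cite{BBH} need their covariance parameter $v$ to be much smaller than their variance parameter $\sigma$, and for a Gabor synthesis matrix both equal $\sqrt{|\Lambda|/M}$. In fact, some input specific to $\Z_M$ is necessary: over the group $\Z_2^d$ of order $M=2^d$, there is a set of $M(M-1)/2$ shifts that is not a frame for any window (Remark~\ref{rem:Z2}).

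\subsection{Main results}

Our first result removes the randomness of the frame set from Theorem~\ref{th:SS} and lowers the cardinality to its optimal order.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds. Let $g$ be a Steinhaus or Gaussian window, and let $\Lambda\subset\Z_M\times\Z_M$ be any set with $r=|\Lambda|/M\ge1$. For $\varepsilon\in(0,1)$ put $L=\log(M/\varepsilon)$. Then, with probability at least $1-\varepsilon$,
\[
r-C\bigl(\sqrt{rL}+L\bigr)\le A_{(g,\Lambda)}\le B_{(g,\Lambda)}\le r+C\bigl(\sqrt{rL}+L\bigr).
\]
In particular, there is an absolute constant $C'$ such that, for $\delta\in(0,1)$, the bounds \eqref{eq:tight} hold with probability at least $1-\varepsilon$ whenever
\[
|\Lambda|\ge C'\delta^{-2}M\log(M/\varepsilon).
\]
\end{theorem}

Proposition~\ref{pr:lower} gives sets for which $B_{(g,\Lambda)}\ge r+c(\sqrt{r\log M}+\log M)$ with high probability. Hence neither the factor $\log M$ nor the factor $\delta^{-2}$ can be improved.

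The logarithm is caused by additive structure in $\Lambda$. We measure this structure by the \emph{additive energy}
\[
\En(\Lambda)=\#\{(\lambda_1,\dots,\lambda_4)\in\Lambda^4:\lambda_1-\lambda_2=\lambda_3-\lambda_4\}.
\]

\begin{theorem}\label{th:energy}
Let $g,\Lambda,r,\varepsilon,L$ be as in Theorem~\ref{th:main}, and put
\[
\eta=\bigl(\En(\Lambda)/M^3\bigr)^{1/4},\qquad \gamma=74\sqrt r\,\max\bigl\{\sqrt{\eta L},\,\eta L\bigr\}.
\]
Then, with probability at least $1-\varepsilon$,
\[
(\sqrt r-1)^2-\gamma\le A_{(g,\Lambda)}\le B_{(g,\Lambda)}\le(\sqrt r+1)^2+\gamma .
\]
Moreover, if $M\to\infty$, $r\to r_0\in[1,\infty)$ and $\En(\Lambda)=o(M^3/\log^4M)$, then
\begin{equation}\label{eq:BY}
A_{(g,\Lambda)}\to(\sqrt{r_0}-1)^2,\qquad B_{(g,\Lambda)}\to(\sqrt{r_0}+1)^2\qquad\text{in probability.}
\end{equation}
\end{theorem}

Every set satisfies $\En(\Lambda)\le r^3M^3$, so only a polylogarithmic saving over the trivial bound is required. By Proposition~\ref{pr:energysharp}, the $o$ in the hypothesis cannot be replaced by $O$. The theorem proves the conjecture of \cite{SS}, and it does so for explicit sets as well.

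\begin{corollary}\label{cor:linear}
Let $g$ be a Steinhaus or Gaussian window and fix $r_0>1$. Then \eqref{eq:BY} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $r_0$ is an integer and $\Lambda=\{(k,k^2+s):k\in\Z_M,\ s=0,\dots,r_0-1\}$.
\item[(ii)] $\Lambda$ is independent of $g$ and contains each point independently with probability $r_0/M$.
\end{enumerate}
In both cases, if $\delta\in(0,1)$ and $r_0\ge9/\delta^2$, then \eqref{eq:tight} holds with probability tending to $1$.
\end{corollary}

Like \cite{PR,SS}, we estimate trace moments, but we do not expand them combinatorially. We write the analysis matrix as the sum of an operator that raises the degree of a polynomial in $g$ and an operator that lowers it. This device is classical, and it is developed systematically for matrix concentration in \cite{BKNPW}. Our use of it for the smallest singular value parallels an argument on the free Fock space in \cite{BBH}. The values $(\sqrt r\pm1)^2$ appear under the normalization \eqref{eq:iso} below in the work of Haagerup and Thorbj{\o}rnsen \cite{HT}, where the $\xi_j$ are large Gaussian matrices. The main new step is Proposition~\ref{pr:key}, which bounds the resulting operators by a recursion based on their time-frequency symmetry.

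\subsection{Notation}

Throughout, $M\ge3$, $\omega=e^{2\pi i/M}$, $[q]=\{1,\dots,q\}$, and $\{e_j\}_{j\in\Z_M}$ is the standard basis of $\C^M$. The operator norm and the Hilbert--Schmidt norm are $\|\cdot\|$ and $\|\cdot\|_{\HS}$. In a sum of operators, a scalar stands for that multiple of the identity. The letters $c$ and $C$ denote positive absolute constants.

The window is $g=M^{-1/2}\xi$, where $\xi=(\xi_j)_{j\in\Z_M}$ has independent entries. It is a \emph{Steinhaus window} if the $\xi_j$ are uniform on the unit circle, and a \emph{Gaussian window} if $\xi_j\sim\mathcal{CN}(0,1)$. All statements apply to both.

\medskip

Section~\ref{sec:background} collects the facts about time-frequency shifts that we need. Section~\ref{sec:general} bounds the frame bounds of a general linear random matrix in terms of two deterministic operators. In Section~\ref{sec:gabor} we estimate these operators for Gabor systems and prove the results above. Section~\ref{sec:discussion} discusses erasures and open problems. The probabilistic estimates used for the optimality statements are in the Appendix.

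\section{Background on Gabor frames}\label{sec:background}

We identify a frame with the matrix $\Phi$ whose columns are the frame vectors. Then $A_\Phi$ and $B_\Phi$ are the extreme eigenvalues of the frame operator $S=\Phi\Phi^*$.

\subsection{Time-frequency shifts}

\begin{definition}
For $\lambda=(k,\ell)\in\Z_M\times\Z_M$, the \emph{time-frequency shift} $\pi(\lambda)$ is the unitary operator given by $(\pi(\lambda)x)(j)=\omega^{\ell j}x(j-k)$.
\end{definition}

For $\lambda=(k,\ell)$ and $\mu=(k',\ell')$, put $[\lambda,\mu]=k\ell'-k'\ell$. Direct computation gives $\pi(\lambda)\pi(\mu)=\omega^{-k\ell'}\pi(\lambda+\mu)$ and
\begin{equation}\label{eq:comm}
\pi(\mu)\pi(\lambda)=\omega^{[\lambda,\mu]}\pi(\lambda)\pi(\mu),\qquad
\Tr\bigl(\pi(\lambda)^*\pi(\mu)\bigr)=M\,\mathbf 1_{\lambda=\mu}.
\end{equation}
Let $N=|\Lambda|$ and $r=N/M$, and let $W_j$ be the $M\times N$ matrix with columns $M^{-1/2}\pi(\lambda)e_j$, $\lambda\in\Lambda$. By unitarity and \eqref{eq:comm}, the synthesis matrix of $(g,\Lambda)$ satisfies
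\begin{equation}\label{eq:iso}
\Phi=\sum_{j\in\Z_M}\xi_jW_j,\qquad \sum_jW_jW_j^*=rI_M,\qquad \sum_jW_j^*W_j=I_N .
\end{equation}

The next lemma is the only place in the proof of Theorem~\ref{th:main} where we use that the group is cyclic.

\begin{lemma}\label{lm:mult}
If an operator $K$ on $(\C^M)^{\otimes(q+1)}$ commutes with $\pi(\mu)^{\otimes(q+1)}$ for all $\mu$, then
\[
\|K\|^2\le\frac{q+1}{M}\,\|K\|_{\HS}^2 .
\]
\end{lemma}

\begin{proof}
The unitaries $U_1=\pi(1,0)^{\otimes(q+1)}$ and $U_2=\pi(0,1)^{\otimes(q+1)}$ commute with $K^*K$, and $U_2U_1=\omega^{q+1}U_1U_2$. Restrict this identity to the top eigenspace of $K^*K$, of dimension $D$, and take determinants. This gives $\omega^{(q+1)D}=1$, so $D\ge M/(q+1)$. Finally, $\|K\|_{\HS}^2\ge D\|K\|^2$.
\end{proof}

\subsection{Additive energy}

The matrix $F=(M^{-1}\omega^{[\lambda,\mu]})_{\lambda,\mu\in\Z_M\times\Z_M}$ is self-adjoint and unitary. Let $d_\Lambda(\nu)$ be the number of pairs $(\lambda,\mu)\in\Lambda^2$ with $\lambda-\mu=\nu$. Then
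\[
\En(\Lambda)=\|d_\Lambda\|_2^2=\|Fd_\Lambda\|_2^2=M^2\|F\mathbf 1_\Lambda\|_4^4 .
\]
The energy is monotone under inclusion. Together with Minkowski's inequality, this gives
\begin{equation}\label{eq:subadd}
\En(\Lambda\cup\Lambda')^{1/4}\le\En(\Lambda)^{1/4}+\En(\Lambda')^{1/4}.
\end{equation}
In a finite abelian group $G$, the equation $\lambda_1-\lambda_2=\lambda_3-\lambda_4$ has $|G|^3$ solutions. At most $6|G|^2$ of them have a repeated entry, and $|G|$ of them are constant. So if $\Lambda$ contains each point of $G$ independently with probability $\tau$, then
\begin{equation}\label{eq:randenergy}
\E\,\En(\Lambda)\le\tau^4|G|^3+6\tau^2|G|^2+\tau|G| .
\end{equation}

\section{Estimating frame bounds: linear random matrices}\label{sec:general}

In this section, $\Phi$ is any random matrix of the form \eqref{eq:iso} with $r\ge1$. We associate with it the self-adjoint operators
\[
R=\sum_{j,k}W_jW_k^*\otimes e_ke_j^*\ \text{ on }\C^M\otimes\C^M,\qquad
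Q=\sum_{j,k}W_j^*W_k\otimes e_ke_j^*\ \text{ on }\C^N\otimes\C^M,
\]
and put $\theta=\|Q\|$. Since $\langle Q(y\otimes\bar w),y\otimes\bar w\rangle=\|\sum_kw_kW_ky\|_2^2$, we have
\begin{equation}\label{eq:lip}
\Bigl\|\sum_kw_kW_k\Bigr\|^2\le\theta\|w\|_2^2\qquad\text{for all }w\in\C^M .
\end{equation}

Number the factors of $\C^M\otimes(\C^M)^{\otimes q}$ by $0,1,\dots,q$. Let $R_i$ be $R$ acting on the factors $0$ and $i$, let $R_{[q]}=R_1+\dots+R_q$, and let $\Pi_q$ be the orthogonal projection onto the tensors that are symmetric in the factors $1,\dots,q$. When the factor $0$ is $\C^N$, we define $Q_{[q]}$ and $\Pi_q$ in the same way. The operators $R_{[q]}$ and $\Pi_q$ commute. We put
\[
h_n=\max_{0\le q\le n}\|R_{[q]}\Pi_q\|,\qquad x_n=h_n+n\theta,\qquad y_n=2n\theta ,
\]
and note that $h_0=0$ and $h_n\le n\|R\|$.

Let $\mathcal P_n\subset L^2(\Prob)$ be the space of polynomials of degree at most $n$ in the variables $\xi_j,\bar\xi_j$. Let $\mathcal H_0=\mathcal P_0$ and $\mathcal H_n=\mathcal P_n\ominus\mathcal P_{n-1}$. Random matrices act on vector-valued polynomials by multiplication. The spaces $\mathcal H_n$ are finite-dimensional, and all adjoints below are taken degree by degree.

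\begin{lemma}\label{lm:ladder}
There are operators $\alpha$ and $\beta$ with $\Phi^*=\alpha+\beta^*$ such that, for all $n\ge0$,
\[
\alpha:\C^M\otimes\mathcal H_n\to\C^N\otimes\mathcal H_{n+1},\qquad
\beta:\C^N\otimes\mathcal H_n\to\C^M\otimes\mathcal H_{n+1},
\]
and, on polynomials of degree at most $n$,
\[
\|\alpha^*\alpha-r\|\le x_n,\qquad\|\beta^*\beta-1\|\le y_n .
\]
\end{lemma}

\begin{proof}
\emph{Gaussian window.} The complex Hermite polynomials $\phi_{s,t}(z)$, $s,t\ge0$, with leading terms $\bar z^sz^t/\sqrt{s!\,t!}$, are orthonormal for $\mathcal{CN}(0,1)$ and satisfy
$\bar z\phi_{s,t}=\sqrt{s+1}\,\phi_{s+1,t}+\sqrt t\,\phi_{s,t-1}$, see \cite{Ito}. Thus $\bar z=a^*+b$, where
\[
a^*\phi_{s,t}=\sqrt{s+1}\,\phi_{s+1,t},\qquad b^*\phi_{s,t}=\sqrt{t+1}\,\phi_{s,t+1}.
\]
Let $a_j,b_j$ be these operators in the variable $\xi_j$, and set
\begin{equation}\label{eq:alphabeta}
\alpha=\sum_kW_k^*\otimes a_k^*,\qquad\beta=\sum_kW_k\otimes b_k^* .
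\end{equation}
Then $\Phi^*=\alpha+\beta^*$. A multi-index $(s_j)$ with $\sum_js_j=q$ corresponds to the normalized symmetrization of $\bigotimes_je_j^{\otimes s_j}$. Applying this to both multi-indices of $\prod_j\phi_{s_j,t_j}(\xi_j)$ gives the usual identification
\[
\mathcal H_n=\bigoplus_{q+q'=n}\mathrm{Sym}^q(\C^M)\otimes\mathrm{Sym}^{q'}(\C^M).
\]
Here $a_k^*a_j$ acts on $\mathrm{Sym}^q(\C^M)$ as the sum of the copies of $e_ke_j^*$ on its $q$ factors, and $b_k^*b_j$ acts likewise on $\mathrm{Sym}^{q'}(\C^M)$. We have $a_ja_k^*=a_k^*a_j+\mathbf 1_{j=k}$, and the same relation for the $b_j$. By \eqref{eq:iso}, on the summand $(q,q')$,
\begin{equation}\label{eq:gauss}
\alpha^*\alpha=r+R_{[q]},\qquad\beta^*\beta=1+Q_{[q']}.
\end{equation}
This proves the claim, even with $h_n$ and $n\theta$ in place of $x_n$ and $y_n$.

\emph{Steinhaus window.} The monomials $\xi^m$ with $m\in\Z^M$ and $\|m\|_1=n$ form an orthonormal basis of $\mathcal H_n$. In one variable, $\bar z=\tilde a^*+\tilde b$, where
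\[
\tilde a^*z^m=\mathbf 1_{m\le0}\,z^{m-1},\qquad\tilde b^*z^m=\mathbf 1_{m\ge0}\,z^{m+1}.
\]
Define $\tilde\alpha,\tilde\beta$ from these operators as in \eqref{eq:alphabeta}. They raise the degree by one, and $\Phi^*=\tilde\alpha+\tilde\beta^*$.

We compare them with the Gaussian operators. Choose unit vectors $u_0,u_1,\ldots\in\C^2$ with $\langle u_s,u_{s+1}\rangle=(s+1)^{-1/2}$, and define an isometry by
\[
vz^m=\phi_{m_-,m_+}\otimes u_{|m|},\qquad m_\pm=\max\{\pm m,0\}.
\]
Let $a$ and $b$ act trivially on $\C^2$. If $m>0$, then $a^*vz^m$ is orthogonal to the range of $v$. If $m\le0$, then $v^*a^*vz^m=\sqrt{|m|+1}\,\langle u_{|m|},u_{|m|+1}\rangle z^{m-1}=z^{m-1}$. Hence $v^*a^*v=\tilde a^*$, and by symmetry $v^*b^*v=\tilde b^*$. Furthermore,
\[
(v^*aa^*v-\tilde a\tilde a^*)z^m=(m_-+\mathbf 1_{m>0})z^m,\qquad
(v^*bb^*v-\tilde b\tilde b^*)z^m=(m_++\mathbf 1_{m<0})z^m,
\]
and both multipliers lie in $[0,|m|]$.

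The isometry $V=v^{\otimes M}$ preserves the degree, and $V^*a_ja_k^*V=\tilde a_j\tilde a_k^*$ for $j\ne k$. So $V^*\alpha^*\alpha V-\tilde\alpha^*\tilde\alpha$ maps each space $\C^M\otimes\xi^m$ to itself. Its norm there is at most $\sum_j|m_j|\,\|W_j\|^2\le\theta\|m\|_1$, by \eqref{eq:lip}. The same bound holds for $V^*\beta^*\beta V-\tilde\beta^*\tilde\beta$. Together with \eqref{eq:gauss}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lm:moment}
Let $n\ge2$ be even and $\Delta_n=2\sqrt{(r+x_n)(1+y_n)}+x_n+y_n$. Then
\[
\E\Tr(S-r-1)^n\le M\Delta_n^n .
\]
Consequently, $\|S-r-1\|\le(M/\varepsilon)^{1/n}\Delta_n$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Psi\in\C^M\otimes\mathcal P_n$ have norm one in $L^2$, and put $u=\|\alpha\Psi\|$ and $w=\sqrt{1+y_n}$. By Lemma~\ref{lm:ladder}, $|u^2-r|\le x_n$ and $\|\beta^*\Psi\|\le w$. Hence
\[
\langle S\Psi,\Psi\rangle=\|\alpha\Psi+\beta^*\Psi\|^2\le(u+w)^2\le r+1+\Delta_n .
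\]
If $u\ge w$, then also $\langle S\Psi,\Psi\rangle\ge(u-w)^2\ge r+1-\Delta_n$. If $u<w$, then $r+1-x_n-y_n<2$, so $r+1-\Delta_n<0$ and the same lower bound is trivial. Thus the compression $H$ of $S-r-1$ to $\C^M\otimes\mathcal P_n$ has norm at most $\Delta_n$.

View $e_j$ as a constant polynomial. For $s\le n/2$, the polynomial $(S-r-1)^se_j$ has degree at most $n$, so by induction it equals $H^se_j$. Therefore
\[
\E\Tr(S-r-1)^n=\sum_j\|H^{n/2}e_j\|^2\le M\Delta_n^n .
\]
The last claim follows from Markov's inequality.
\end{proof}

When $R$ and $Q$ are small, the interval $[(\sqrt r-1)^2,(\sqrt r+1)^2]$ suggested by this lemma cannot be shortened.

\begin{proposition}\label{pr:MP}
Consider a sequence of matrices of the form \eqref{eq:iso} with $r\to r_0\in[1,\infty)$, $\|R\|\to0$ and $\theta\to0$. Put $t_\pm=(\sqrt{r_0}\pm1)^2$. Then, for each $\rho>0$, we have $A_\Phi<t_-+\rho$ and $B_\Phi>t_+-\rho$ with probability tending to $1$.
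\end{proposition}

\begin{proof}
Fix $k$, so that $x_{2k},y_{2k}\to0$. Expand
\[
\frac1M\E\Tr S^k=\frac1M\sum_j\bigl\langle\bigl((\alpha^*+\beta)(\alpha+\beta^*)\bigr)^ke_j,e_j\bigr\rangle
\]
into $4^k$ words, read from right to left. A word contributes only if the degree follows a Dyck path. Its up-steps are $\alpha$ at odd positions and $\beta$ at even positions. A peak of the path is thus a factor $\alpha^*\alpha$ or $\beta^*\beta$. By Lemma~\ref{lm:ladder}, all letters are bounded on the degrees that occur, and this factor can be replaced by $r_0$ or by $1$, respectively, with an error $o(1)$. Deleting it preserves the parity of the other positions. By induction,
\[
\frac1M\E\Tr S^k\longrightarrow\sum_{\text{Dyck paths of length }2k}r_0^{\#\{\text{up-steps at odd positions}\}} .
\]
This is the $k$th moment of the Marchenko--Pastur law with density $\sqrt{(t_+-t)(t-t_-)}/(2\pi t)$ on $[t_-,t_+]$, see \cite[Section~2.1]{AGZ}. So the expected eigenvalue distribution of $S$ converges weakly to this law. In particular, for every $\rho>0$, the probabilities of $A_\Phi<t_-+\rho$ and of $B_\Phi>t_+-\rho$ have positive lower limits.

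By \eqref{eq:lip}, the singular values $\sqrt{A_\Phi}$ and $\sqrt{B_\Phi}$ are $\sqrt\theta$-Lipschitz functions of $\xi$. The Poincar\'e inequality, on the torus or in Gauss space, bounds their variances by $\theta\to0$. By Chebyshev's inequality, the previous paragraph then forces $\limsup\E\sqrt{A_\Phi}\le\sqrt{t_-}$ and $\liminf\E\sqrt{B_\Phi}\ge\sqrt{t_+}$. A second application of Chebyshev's inequality finishes the proof.
\end{proof}

\section{Frame bounds for Gabor systems}\label{sec:gabor}

We begin with structured frame sets, which show what can be expected in general. Let $f_m(j)=M^{-1/2}\omega^{mj}$ and $\hat\xi(m)=\langle\xi,f_m\rangle$. Since $|\langle f_m,\pi(k,\ell)g\rangle|^2=|\hat\xi(m-\ell)|^2/M$, every frame set satisfies
\begin{equation}\label{eq:test}
B_{(g,\Lambda)}\ge\max_{m\in\Z_M}\frac1M\sum_{(k,\ell)\in\Lambda}|\hat\xi(m-\ell)|^2 .
\end{equation}

\begin{proposition}\label{pr:lower}
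Let $r=r(M)$ be an integer with $1\le r\le\sqrt M$, and let $\Lambda=\Z_M\times\{0,\dots,r-1\}$. Then, with probability tending to $1$ as $M\to\infty$,
\[
B_{(g,\Lambda)}\ge r+c\bigl(\sqrt{r\log M}+\log M\bigr).
\]
In particular, \eqref{eq:tight} fails with probability tending to $1$ if $|\Lambda|\le c^2\delta^{-2}M\log M$.
\end{proposition}

\begin{proof}
By \eqref{eq:test}, $B_{(g,\Lambda)}\ge\sum_{m\in J}|\hat\xi(m)|^2$ for every interval $J\subset\Z_M$ of $r$ points. If $r\le\frac1{40}\log M$, Lemma~\ref{lm:max}(i) gives $B_{(g,\Lambda)}\ge r+\frac1{40}\log M$. Otherwise, Lemma~\ref{lm:max}(ii) gives $B_{(g,\Lambda)}\ge r+\frac1{112}\sqrt{r\log M}$. In each case the term obtained dominates the other one up to a constant.
\end{proof}

\subsection{Arbitrary frame sets}

We first identify the operators of Section~\ref{sec:general}. Let $\Sigma=\sum_{j,k}e_je_k^*\otimes e_ke_j^*$ be the operator that swaps two tensor factors, and let $F_\Lambda$ be the principal submatrix of $F$ indexed by $\Lambda$.

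\begin{lemma}\label{lm:RQ}
For a Gabor system,
\[
R=\frac1M\sum_{\lambda\in\Lambda}\bigl(\pi(\lambda)\otimes\pi(\lambda)^*\bigr)\Sigma,\qquad\theta=\|F_\Lambda\|\le1 .
\]
Moreover, $R$ commutes with $\pi(\mu)\otimes\pi(\mu)$ for all $\mu$.
\end{lemma}

\begin{proof}
We have $W_jW_k^*=M^{-1}\sum_{\lambda\in\Lambda}\pi(\lambda)e_je_k^*\pi(\lambda)^*$. Hence $R=M^{-1}\sum_{\lambda\in\Lambda}(\pi(\lambda)\otimes I)\Sigma(\pi(\lambda)^*\otimes I)$, which is the first formula. Conjugation by $\pi(\mu)$ multiplies $\pi(\lambda)$ and $\pi(\lambda)^*$ by conjugate phases, so each term commutes with $\pi(\mu)\otimes\pi(\mu)$.

By \eqref{eq:comm}, the $(\lambda,\mu)$ block of $Q$ is
\[
\frac1M\bigl(\pi(\lambda)^*\pi(\mu)\bigr)^\top=\frac{\omega^{[\lambda,\mu]}}{M}\,\overline{\pi(\lambda)}\;\overline{\pi(\mu)}^{\,*}.
\]
Thus $Q$ is conjugate to $F_\Lambda\otimes I_M$ by a block diagonal unitary matrix.
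\end{proof}

The triangle inequality and Lemma~\ref{lm:mult} give $h_n\le n\sqrt{2r}$. To obtain Theorem~\ref{th:main}, we need square root cancellation between the operators $R_i$.

\begin{proposition}\label{pr:key}
For every $\Lambda$ and every $n\ge1$, we have $h_n\le C(\sqrt{rn}+n)$.
\end{proposition}

In the proof we sort the terms of $R_{[n]}^p$ by the set of tensor factors that they involve. This grouping is borrowed from the connected-diagram (Weinberg--van Winter) expansion for many-body Schr\"odinger operators \cite[Section~XIII.5]{RS}. Each group has a small Hilbert--Schmidt norm, and Lemma~\ref{lm:mult} turns this into a bound on its operator norm that does not depend on $M$.

\begin{proof}
\emph{Step 1: adding one tensor factor.} We claim that, for $q\ge1$ and $x$ in the range of $\Pi_{q-1}$,
\begin{equation}\label{eq:onestep}
\sum_j\|\Pi_qR_q(x\otimes e_j)\|_2^2\le\frac{r+h_{q-1}}{q}\,\|x\|_2^2 .
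\end{equation}
Let the matrices $W_j$ act on the factor $0$, and put $y=\sum_kW_k^*x\otimes e_k$. Then $R_q(x\otimes e_j)=W_jy$. Since $\Pi_qW_j=W_j\Pi_q$ and $\sum_jW_j^*W_j=I_N$, the left-hand side of \eqref{eq:onestep} equals $\|\Pi_qy\|_2^2$.

The tensor $y$ is symmetric in the factors $1,\dots,q-1$. Hence $\Pi_qy=\frac1q(y+\sum_{i=1}^{q-1}\Sigma_{iq}y)$, where $\Sigma_{iq}$ swaps the factors $i$ and $q$. By \eqref{eq:iso}, $\|y\|_2^2=r\|x\|_2^2$. Writing $(e_ke_j^*)_i$ for $e_ke_j^*$ acting on the factor $i$, we also have
\[
\langle\Sigma_{iq}y,y\rangle=\sum_{j,k}\bigl\langle(e_ke_j^*)_iW_k^*x,W_j^*x\bigr\rangle=\langle R_ix,x\rangle .
\]
Therefore $\|\Pi_qy\|_2^2=\frac1q\langle(r+R_{[q-1]})x,x\rangle$, and \eqref{eq:onestep} follows.

\smallskip
\emph{Step 2: Hilbert--Schmidt norms.} For $s\ge0$ and a finite set $J$ of positive integers, let
\[
K_{s,J}=\sum_{\substack{(i_1,\dots,i_s)\\ \{i_1,\dots,i_s\}=J}}R_{i_1}\cdots R_{i_s}.
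\]
The operator $K_{s,[q]}$ on $(\C^M)^{\otimes(q+1)}$ commutes with the permutations of the factors $1,\dots,q$, and hence with $\Pi_q$. Put
\[
K_{s,q}=K_{s,[q]}\Pi_q,\qquad\kappa_{s,q}=M^{-1/2}\|K_{s,q}\|_{\HS}.
\]
Then $\kappa_{0,0}=1$, while $\kappa_{s,q}=0$ if $q>s$ or $q=0<s$.

The first index of a word either occurs again or does not. So, for $q\ge1$,
\[
K_{s+1,[q]}=R_{[q]}K_{s,[q]}+\sum_{i=1}^qR_iK_{s,[q]\setminus\{i\}} .
\]
After multiplication by $\Pi_q$ on both sides, the $q$ terms of the last sum become equal. As $\Pi_q=(\Pi_{q-1}\otimes I_M)\Pi_q$, we get
\[
K_{s+1,q}=R_{[q]}\Pi_qK_{s,q}+q\,\Pi_qR_q(K_{s,q-1}\otimes I_M)\Pi_q .
\]
Dropping the final $\Pi_q$ does not decrease the Hilbert--Schmidt norm of the second term. The columns of $K_{s,q-1}$ lie in the range of $\Pi_{q-1}$, so we can apply \eqref{eq:onestep} to each of them. This gives
\begin{equation}\label{eq:kapparec}
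\kappa_{s+1,q}\le h_q\,\kappa_{s,q}+\sqrt{q(r+h_{q-1})}\;\kappa_{s,q-1}.
\end{equation}
Multiply by $t^q$, where $t>0$, sum over $1\le q\le s+1$, and iterate over $s=0,\dots,p-1$. Since $h_q$ is nondecreasing, we obtain
\begin{equation}\label{eq:kappasum}
\sum_{q=0}^pt^q\kappa_{p,q}\le\Bigl(h_p+t\sqrt{p(r+h_p)}\Bigr)^p .
\end{equation}

\emph{Step 3: operator norms.} By Lemma~\ref{lm:RQ}, $K_{p,q}$ commutes with all $\pi(\mu)^{\otimes(q+1)}$. Lemma~\ref{lm:mult} thus gives
\begin{equation}\label{eq:Kop}
\|K_{p,q}\|\le\sqrt{q+1}\,\kappa_{p,q}.
\end{equation}
We have $R_{[n]}^p=\sum_{J\subset[n]}K_{p,J}$. For $|J|=q$, permuting the factors shows that $\Pi_nK_{p,J}\Pi_n=\Pi_n(K_{p,q}\otimes I)\Pi_n$. Also, $\binom nq\le t^q(1+1/t)^n\le t^qe^{n/t}$. As $R_{[n]}\Pi_n$ is self-adjoint, it follows that
\[
\|R_{[n]}\Pi_n\|^p=\|\Pi_nR_{[n]}^p\Pi_n\|\le\sum_{q=0}^p\binom nq\|K_{p,q}\|\le\sqrt{p+1}\;e^{n/t}\sum_{q=0}^pt^q\kappa_{p,q}.
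\]
We apply this for all $n\le16p$ with $t=48$. Since $(p+1)^{1/(2p)}e^{1/3}\le\sqrt2\,e^{1/3}<2$, the bound \eqref{eq:kappasum} yields
\begin{equation}\label{eq:hrec}
h_{16p}\le2h_p+96\sqrt{p(r+h_p)}\qquad\text{for all }p\ge1 .
\end{equation}

\emph{Step 4: induction.} We show that $h_p\le48\sqrt{rp}+576p$ whenever $p$ is a power of $16$. Equivalently, $\sqrt{r+h_p}\le\sqrt r+24\sqrt p$. For $p=1$, \eqref{eq:kapparec} and \eqref{eq:Kop} give $h_1=\|K_{1,1}\|\le\sqrt{2r}$. If the bound holds for $p$, then by \eqref{eq:hrec}
\[
h_{16p}\le192\sqrt{rp}+3456p\le48\sqrt{r\cdot16p}+576\cdot16p .
\]
For general $n$, take a power $p$ of $16$ with $n\le p<16n$ and use $h_n\le h_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lm:RQ} and Proposition~\ref{pr:key}, $y_n\le2n$ and $x_n\le C(\sqrt{rn}+n)$. Hence $r+x_n\le C(r+n)$ and $\Delta_n\le C(\sqrt{rn}+n)$, with a larger $C$. Since $M\ge3$, we have $L\ge1$. Lemma~\ref{lm:moment} with $n=2\lceil L\rceil\le4L$ shows that, with probability at least $1-\varepsilon$,
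\[
\|S-r\|\le1+e^{1/2}\Delta_n\le C\bigl(\sqrt{rL}+L\bigr).
\]
If $r\ge C'\delta^{-2}L$ with $C'$ large enough, the right-hand side is at most $\delta r$.
\end{proof}

\begin{remark}\label{rem:Z2}
Replace $\Z_M$ by $\Z_2^d$, with $M=2^d$ and $(\pi(k,\ell)x)(j)=(-1)^{\ell\cdot j}x(j+k)$. The identities \eqref{eq:iso} still hold. However, the $M(M-1)/2$ matrices $\pi(k,\ell)$ with $k\cdot\ell=1$ are skew-symmetric. For any window $g$, the corresponding vectors $\pi(k,\ell)g$ are therefore all orthogonal to $\bar g$, and they do not form a frame. So Theorem~\ref{th:main} is not a consequence of \eqref{eq:iso} alone. For linear dependencies in Gabor systems over non-cyclic groups, see \cite{Mal2}.
\end{remark}

\subsection{Frame sets with small additive energy}

Additive energy controls both $R$ and $Q$. The idea of bounding a submatrix of the Fourier matrix in this way is familiar from the fractal uncertainty principle \cite{DZ}.

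\begin{lemma}\label{lm:energy}
With $\eta=(\En(\Lambda)/M^3)^{1/4}$, we have $\theta\le\eta$ and $\|R\|\le2^{1/4}\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:RQ} and the unitarity of $F$,
\[
\theta^4\le\Tr F_\Lambda^4=\frac1{M^4}\sum_{\lambda_1,\dots,\lambda_4\in\Lambda}\omega^{[\lambda_1-\lambda_3,\lambda_2-\lambda_4]}=\frac{\langle Fd_\Lambda,d_\Lambda\rangle}{M^3}\le\eta^4 .
\]
The same lemma gives $R^2=RR^*=M^{-2}\sum_\nu c_\nu\,\pi(\nu)\otimes\pi(\nu)^*$, where $c_\nu$ is a sum of $d_\Lambda(\nu)$ unimodular numbers. By \eqref{eq:comm}, $\|R^2\|_{\HS}^2\le\En(\Lambda)/M^2$. Lemma~\ref{lm:mult} with $q=1$ and $K=R^2$ now yields $\|R\|^4\le2\eta^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:energy}]
Let $n=2p$. By Lemma~\ref{lm:energy}, $x_n+y_n\le(2^{1/4}+3)n\eta\le9p\eta$. Since $r\ge1$,
\[
\Delta_n\le2\sqrt r\Bigl(1+\frac{x_n+y_n}2\Bigr)+x_n+y_n\le2\sqrt r\,(1+9p\eta).
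\]
By Lemma~\ref{lm:moment}, with probability at least $1-\varepsilon$,
\[
\|S-r-1\|\le2\sqrt r\;e^{L/(2p)}(1+9p\eta).
\]
Put $u=\sqrt{\eta L}$. If $u\le1$, take $p=\lceil\sqrt{L/\eta}\,\rceil$. Then $p\eta\le u+\eta\le2u$, and
\[
e^{L/(2p)}(1+9p\eta)\le(1+u)(1+18u)\le1+37u .
\]
If $u>1$, take $p=\lceil L\rceil$. The same quantity is then at most $e^{1/2}(1+18u^2)\le37u^2$. In both cases $\|S-r-1\|\le2\sqrt r+\gamma$, which is the first claim.

Under the hypotheses of the second claim, $\eta\log M\to0$. The first claim with $\varepsilon=1/M$ then has $\gamma\to0$. The reverse inequalities follow from Proposition~\ref{pr:MP}, which applies by Lemma~\ref{lm:energy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
In case (i), $d_\Lambda(a,b)$ counts the triples $(k,s,s')$ with $2ak+a^2+s-s'=b$. Hence $d_\Lambda(a,b)\le r_0^2\gcd(2a,M)$ and $\sum_bd_\Lambda(a,b)=r_0^2M$. Each divisor of $M$ contributes at most $M$ to $\sum_{a\in\Z_M}\gcd(a,M)$, and there are at most $2\sqrt M$ divisors. Therefore
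\begin{equation}\label{eq:parabola}
\En(\Lambda)\le r_0^4M\sum_{a\in\Z_M}\gcd(2a,M)\le4r_0^4M^{5/2},
\end{equation}
and Theorem~\ref{th:energy} applies.

In case (ii), $|\Lambda|/M\to r_0$ in probability, and $\E\,\En(\Lambda)=O(M^2)$ by \eqref{eq:randenergy}. So $\En(\Lambda)\le M^{5/2}$ with probability tending to $1$, and we apply Theorem~\ref{th:energy} conditionally on $\Lambda$.

Finally, $r_0\ge9/\delta^2$ implies $2\sqrt{r_0}+1<\delta r_0$, which gives the last claim.
\end{proof}

The next result shows that \eqref{eq:BY} can fail when $\En(\Lambda)=O(M^3/\log^4M)$. To see this, take $K>40(\sqrt{r_0}+1)^2$.

\begin{proposition}\label{pr:energysharp}
Fix an integer $r_0\ge2$ and $K>0$. For all large $M$ there are frame sets $\Lambda$ such that $|\Lambda|/M\to r_0$, $\En(\Lambda)\le(3K)^4M^3/\log^4M$, and $B_{(g,\Lambda)}\ge K/40$ with probability tending to $1$.
\end{proposition}

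\begin{proof}
Put $\tau=K/\log M$ and select each point of $\Z_M$ independently with probability $\tau$. By \eqref{eq:randenergy} and the inequalities of Markov and Chebyshev, for large $M$ some outcome $D$ satisfies $\tau M/2\le|D|\le2\tau M$ and $\En(D)\le16\tau^4M^3$. Let $\Lambda$ be the union of $D\times\{0\}$ and the set in Corollary~\ref{cor:linear}(i). Then $|\Lambda|/M\to r_0$. By \eqref{eq:subadd} and \eqref{eq:parabola}, $\eta\le2\tau+\sqrt2\,r_0M^{-1/8}\le3\tau$ for large $M$. By \eqref{eq:test} and Lemma~\ref{lm:max}(i),
\[
B_{(g,\Lambda)}\ge\frac{|D|}M\max_m|\hat\xi(m)|^2\ge\frac K{40}
\]
with probability tending to $1$.
\end{proof}

\section{Erasures and further discussion}\label{sec:discussion}

Since our results hold for deterministic sets, they apply to whatever is left of a frame after erasures.

\begin{corollary}\label{cor:erasure}
Let $\delta,\varepsilon\in(0,1)$, and let $\mathcal C$ be a fixed nonempty family of subsets of $\Z_M\times\Z_M$, each with at least $C'\delta^{-2}M\log(M|\mathcal C|/\varepsilon)$ elements. Then, with probability at least $1-\varepsilon$, every system $(g,\Lambda)$ with $\Lambda\in\mathcal C$ is a frame with condition number at most $\sqrt{(1+\delta)/(1-\delta)}$.
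\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\varepsilon/|\mathcal C|$ in place of $\varepsilon$ and take a union bound.
\end{proof}

In particular, the full Gabor frame remains well-conditioned, with high probability, under any given erasure pattern of rate at most $1-C(\log M)/M$. The pattern may be highly structured, but it must be independent of the window. This is a different guarantee from the numerical erasure-robustness considered in \cite{SS}, where the pattern may depend on the frame.

Two questions remain open. First, we have not determined the best constant in Theorem~\ref{th:main}. It is natural to ask whether the sets of Proposition~\ref{pr:lower} are asymptotically the worst ones. Second, for an arbitrary set of size $rM$ with $r>1$ fixed, Theorem~\ref{th:main} gives no positive lower frame bound, although the system is almost surely a frame for a Gaussian window \cite{Mal}. We do not know whether $A_{(g,\Lambda)}\ge M^{-C}$ with high probability for every such set.

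\appendix

\section{Appendix: Large Fourier coefficients of a random window}

The Fourier coefficients of a Steinhaus vector are not independent. We bound their maxima from below by applying the second moment method to exponentials, following Salem and Zygmund \cite{SZ}. For $J\subset\Z_M$, put $Z_J=\sum_{m\in J}|\hat\xi(m)|^2$.

\begin{lemma}\label{lm:mgf}
For $w\in\C^M$, $J\subset\Z_M$ and $0<t\le1/2$,
\begin{gather}
\exp\bigl(\|w\|_2^2-\tfrac12\|w\|_4^4\bigr)\le\E e^{2\re\langle\xi,w\rangle}\le\exp\bigl(\|w\|_2^2\bigr),\label{eq:mgf1}\\
(1-t)^{-|J|}\,e^{-4t^2|J|^2/M}\le\E e^{tZ_J}\le(1-t)^{-|J|}.\label{eq:mgf2}
\end{gather}
\end{lemma}

\begin{proof}
In the Gaussian case, the upper bound in \eqref{eq:mgf1} is an equality. In the Steinhaus case, the $j$th coordinate contributes the factor $\sum_{k\ge0}u^k/(k!)^2$, where $u=|w_j|^2$. This factor is at most $e^u$ and at least $1+u\ge e^{u-u^2/2}$, which proves \eqref{eq:mgf1}.

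Let $\zeta$ be a standard complex Gaussian vector in the span of $\{f_m\}_{m\in J}$, independent of $\xi$. Then $e^{tZ_J}=\E_\zeta e^{2\sqrt t\re\langle\xi,\zeta\rangle}$, and \eqref{eq:mgf1} gives
\[
\E\exp\bigl(t\|\zeta\|_2^2-\tfrac12t^2\|\zeta\|_4^4\bigr)\le\E e^{tZ_J}\le\E e^{t\|\zeta\|_2^2}=(1-t)^{-|J|}.
\]
By a change of variables, the left-hand side equals $(1-t)^{-|J|}\,\E\exp\bigl(-\frac{t^2}{2(1-t)^2}\|\zeta\|_4^4\bigr)$. Each $\zeta_j$ has variance $|J|/M$, so $\E\|\zeta\|_4^4=2|J|^2/M$. Jensen's inequality completes the proof of \eqref{eq:mgf2}.
\end{proof}

\begin{lemma}\label{lm:max}
Each of the following holds with probability tending to $1$ as $M\to\infty$.
\begin{enumerate}
\item[(i)] $\max_m|\hat\xi(m)|^2\ge\frac1{20}\log M$.
\item[(ii)] If $r=r(M)$ is an integer with $\frac1{40}\log M\le r\le\sqrt M$, then $Z_J\ge r+\frac1{112}\sqrt{r\log M}$ for some interval $J\subset\Z_M$ of $r$ points.
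\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $s=\frac12\sqrt{\log M}$ and $Y=M^{-1}e^{-s^2}\sum_me^{2s\re\hat\xi(m)}$. We apply \eqref{eq:mgf1} with $w=sf_m$ and with $w=s(f_m+f_{m'})$. This gives
\[
\E Y\ge e^{-s^4/(2M)}=1-o(1),\qquad\E Y^2\le1+M^{-1}e^{2s^2}=1+o(1).
\]
Hence $\E(Y-1)^2\to0$, and $Y\ge1/2$ with probability tending to $1$. On this event, $2s\max_m|\hat\xi(m)|\ge s^2-\log2$, which implies (i) for large $M$.

(ii) Put $t=\frac1{28}\sqrt{(\log M)/r}$, so that $t\le1/4$. Take $k=\lfloor M/r\rfloor\ge\sqrt M/2$ disjoint intervals $J_1,\dots,J_k$ of $r$ points each, and let $Y=k^{-1}(1-t)^r\sum_ie^{tZ_{J_i}}$. We apply \eqref{eq:mgf2} to the sets $J_i$ and $J_i\cup J_{i'}$. This gives
\begin{gather*}
\E Y\ge e^{-4t^2r^2/M}=1-o(1),\\
\E Y^2\le1+\frac1k\Bigl(\frac{(1-t)^2}{1-2t}\Bigr)^r\le1+\frac{e^{2rt^2}}k=1+o(1).
\end{gather*}
Again $Y\ge1/2$ with probability tending to $1$. Since $rt^2\to\infty$, on this event and for large $M$ we have
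\[
t\max_iZ_{J_i}\ge-r\log(1-t)-\log2\ge rt+\tfrac12rt^2-\log2\ge rt+\tfrac14rt^2 .
\]
Dividing by $t$ gives (ii).
\end{proof}

\end{document}
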